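\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Optimal recovery guarantees for compressed sensing\\ tuned by cross-validation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the errors are unknown, the parameter of $\ell^1$-minimization is usually selected by cross-validation, and the problem is then solved again with all the measurements. The best general error bound known for this procedure exceeds the optimal rate by a logarithmic factor. We remove that factor for random sampling in bounded orthonormal or Riesz systems with sub-Gaussian noise. Ordinary cross-validation of the Lagrange multiplier recovers an $s$-sparse vector in $\R^N$ from $m$ measurements at the minimax rate $\sqrt{s\log(eN/s)/m}$. We also prove that cross-validating the threshold of quadratically constrained basis pursuit gives an error of smaller order than the noise, and that a cap on the support size extends the optimal guarantee to arbitrary errors. The key step is a deterministic inequality, containing no noise term, that bounds the error of the final solution by the errors of the solutions that were validated.
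\end{abstract}

\section{Introduction}

Compressed sensing aims to recover a sparse vector $x\in\R^N$ from $m\le N$ measurements
\[
y=Ax+n,
\]
where $n$ collects physical noise, model error and numerical error. Two standard decoders are \emph{Quadratically Constrained Basis Pursuit} (QCBP) and its Lagrangian form, the \emph{Lasso}:
\[
\min_z\|z\|_1\ \text{ s.t. }\ \|y-Az\|_{[m]}\le\eta,
\qquad\qquad
\min_z\ \tfrac12\|y-Az\|_{[m]}^2+\lambda\|z\|_1 .
\]
Here $\|\cdot\|_{[m]}$ is the root mean square. The two programs trace the same path of solutions. The right place to stop on this path depends on the size and the nature of $n$.

Brugiapaglia, Adcock and Archibald \cite{BAA} (see also \cite{BA}) studied QCBP when this information is missing. For random sampling from a \emph{Bounded Orthonormal System} (BOS) and $s\lesssim\sqrt N$, up to logarithms, they proved an error bound in which the underestimated part of the noise is multiplied by a polylogarithmic factor. Their experiments show that the error has a minimum as a function of $\eta$ and that cross-validation \cite{DO} locates it fairly well. They also point out that this method lacks a theory.

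The difficulty is that cross-validation scores vectors computed from part of the data, but returns a different vector, computed from all of it. This \emph{refitted} vector is never validated. Hold-out methods in compressed sensing \cite{BDB,Ward} avoid the refit, as do the general oracle inequalities for averaged procedures in \cite{LM}. For cross-validated $\ell^1$-methods, bounds with slower rates were obtained in \cite{CJ,HM}. The regime where $m$, $N$ and $s$ are proportional is treated in \cite{MM,Sharp}. The closest work is by Chetverikov, Liao and Chernozhukov \cite{CLC}. For Gaussian noise of level $\zeta$, they bound the error of the cross-validated Lasso by
\[
\zeta\sqrt{\frac{s\log N}{m}}\cdot\sqrt{\log(Nm)},
\]
and they have related bounds for smooth transformations of Gaussian noise. To our knowledge, it has remained open whether the last factor is needed.

We show that it is not. For the usual procedure, refit included, we prove (Theorem~\ref{thm:main})
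\begin{equation}\label{eq:intro}
\|\hat x-x\|_2\lesssim \zeta\sqrt{\frac{s\log(eN/s)}{m}}+\beta ,
\end{equation}
where $\beta$ is the size of the model error. The probability tends to one as soon as the right-hand side is smaller than $\zeta$ by a suitable polylogarithmic factor. The first term is the minimax rate \cite{RWY}. The noise may be discrete and heteroscedastic, the candidates may come extremely close to interpolating the data, and no assumption is made on the singular values of $A$.

Theorem~\ref{thm:qcbp} treats cross-validation of the threshold $\eta$, as used in \cite{BAA,DO}. Theorem~\ref{thm:cap} shows that \eqref{eq:intro} holds for arbitrary errors if candidates with very large support are discarded. The square-root Lasso also dispenses with the noise level, but it is tuned differently for random errors \cite{BCW} and for deterministic ones \cite{ABB,PJ}. Here one procedure handles both.

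\section{Tools from compressed sensing}

We describe the sampling model (Section~\ref{sec:model}) and cross-validation (Section~\ref{sec:cv}), and then collect standard estimates (Section~\ref{sec:std}).

For $I\subseteq[m]:=\{1,\dots,m\}$, let $\ip uv_I=|I|^{-1}\sum_{i\in I}u_iv_i$ and $\|u\|_I^2=\ip uu_I$. All constants, including those hidden in $\lesssim$ and $\asymp$, depend only on the parameter $\chi$ and the number of folds $F$ introduced below. In hypotheses, $c$ is a sufficiently small constant and $C$ a sufficiently large one.

\subsection{Bounded systems and unknown errors}\label{sec:model}

\begin{defn}[Bounded Riesz system]
Let $\phi_1,\dots,\phi_N$ be real functions on a probability space $(\mathcal D,\nu)$, and write $f_z=\sum_lz_l\phi_l$. They form a \emph{bounded Riesz system} with constants $K,\chi\ge1$ if $\|\phi_l\|_\infty\le K$ for all $l$ and
\[
\chi^{-1}\|z\|_2^2\le\|f_z\|_{L^2(\nu)}^2\le\chi\|z\|_2^2,\qquad z\in\R^N .
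\]
A BOS is the case $\chi=1$.
\end{defn}

Let $8\le m\le N$, and let $(\tau_i,\xi_i)$, $i\in[m]$, be independent copies of a pair $(\tau,\xi)$ with $\tau\sim\nu$. We set $A_{il}=\phi_l(\tau_i)$ and observe
\[
y=Ax+n,\qquad n_i=b(\tau_i)+\xi_i .
\]
The vector $x$ is supported on a set $S$ of size $s\ge1$. The fixed function $b$ is the model error. It includes the tail of a signal that is only compressible. We also write $b$ for the vector $(b(\tau_i))_i$. We consider two conditions on the noise:
\begin{itemize}
\item[(N1)] $\E[e^{u\xi}\mid\tau]\le e^{u^2\zeta^2/2}$ for all $u\in\R$;
\item[(N2)] $\zeta>0$ and $\E[\xi^2\mid\tau]\ge\zeta^2/\chi$.
\end{itemize}
Condition (N1) is assumed throughout. It implies $\E[\xi\mid\tau]=0$ and $\E[\xi^2\mid\tau]\le\zeta^2$. Fix $\beta\ge0$, let $\pi_\beta=\PP(\|b\|_{[m]}>\beta)$, and put
\[
t=\zeta\sqrt{\frac{s\log(eN/s)}m}+\beta,\qquad t_*=t+\zeta\Big(\frac{\log N}m\Big)^{1/4}.
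\]
We assume $t>0$.

\subsection{Cross-validation}\label{sec:cv}

For $I\subseteq[m]$, consider the programs
\[
P_I(\lambda):\ \min_z\tfrac12\|y-Az\|_I^2+\lambda\|z\|_1,
\qquad
Q_I(\eta):\ \min_z\|z\|_1\ \text{ s.t. }\ \|y-Az\|_I\le\eta .
\]
A solution $z$ of $P_I(\lambda)$, $\lambda\ge0$, has a subgradient $w\in\partial\|z\|_1$ with
\begin{equation}\label{eq:kkt}
\ip{y-Az}{Ad}_I=\lambda\ip wd\qquad\text{for all }d\in\R^N .
\end{equation}
All solutions have the same residual $r_I(\lambda)=\|y-Az\|_I$, which is continuous and nondecreasing in $\lambda$. If $\eta\ge r_I(\lambda')$ with $\lambda'>0$, every solution of $Q_I(\eta)$ solves $P_I(\lambda)$ for some $\lambda\ge\lambda'$. Such a solution either has residual $\eta$, or is zero and solves $P_I(\lambda)$ for all large $\lambda$. The extreme points of these solution sets have at most $|I|$ nonzero entries.

Partition $[m]$ into $F\ge2$ validation sets $V_1,\dots,V_F$ of equal size, and let $T_f=[m]\setminus V_f$. Let $\Theta$ be a deterministic set of at most $N$ positive candidates, either multipliers or thresholds. For $\theta\in\Theta$, let $z_f(\theta)$ be a solution on $T_f$ with at most $m$ nonzero entries, chosen measurably from the data in $T_f$. Cross-validation selects an admissible $\hat\theta$ that minimizes
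\begin{equation}\label{eq:score}
\sum_{f=1}^F\|y-Az_f(\theta)\|_{V_f}^2 ,
\end{equation}
and returns any solution $\hat x$ on $[m]$ with parameter $\hat\theta$. Since our norms are normalized, reusing $\eta$ amounts to the rescaling in \cite{DO}.

Admissibility only expresses that the path is computed down to some floor $\lambda_{\min}>0$. A multiplier is admissible if $\lambda\ge\lambda_{\min}$. A threshold is admissible if $\eta\ge r_{T_f}(\lambda_{\min})$ for all $f$. Under (N2) we assume $\lambda_{\min}\le\zeta/\sqrt m$ and set
\[
L=K\log(N\zeta/\lambda_{\min}).
\]
The floor enters our results only through this logarithm.

\subsection{Restricted isometries and the Lasso}\label{sec:std}

We use \cite[Theorem 1.1]{BDJR}, which states the following, with universal constants $\kappa,c_0,c_1>0$. If $\mathcal T\subseteq\{z:\|z\|_1\le\sqrt k\}$, $\delta\in(0,\kappa)$ and $|I|\ge c_0K^2\delta^{-2}k\log(eN)\log^2(kK^2/\delta)$, then
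\[
\sup_{z\in\mathcal T}\big|\|Az\|_I^2-\|f_z\|_{L^2}^2\big|\le c_1\delta\Big(1+\sup_{z\in\mathcal T}\|f_z\|_{L^2}^2\Big)
\]
with probability at least $1-2\exp(-\delta^2|I|/(kK^2))$. Accordingly, we fix
\[
k=\Big\lfloor\frac{c\,m}{K^2\log^3N}\Big\rfloor
\]
and call $z$ \emph{effectively sparse} if $\|z\|_1\le\sqrt k\|z\|_2$. Every $k$-sparse vector has this property. Let $\mathcal I$ consist of $[m]$ and all the sets $T_f$ and $V_f$. Write $g^I=|I|^{-1}\sum_{i\in I}\xi_ia_i$, where $a_i$ is the $i$th row of $A$, and $h_f(\theta)=z_f(\theta)-x$.

\begin{lem}[Basic estimates]\label{lem:basic}
Let $s\le ck$. Outside an event of probability at most $\pi_\beta+C/N$, the following hold for all $I\in\mathcal I$ and $z\in\R^N$:
\begin{gather}
\|z\|_2\lesssim\|Az\|_I+\|z\|_1/\sqrt k,\qquad \|Az\|_I\lesssim\|z\|_2+\|z\|_1/\sqrt k,\label{eq:rip}\\
\|Az\|_I\asymp\|z\|_2\quad\text{if $z$ is effectively sparse},\label{eq:equiv}\\
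|\ip n{Az}_I|\le C_1t\,(\|Az\|_I+\|z\|_1/\sqrt s),\qquad C_1\ge1,\label{eq:noise}\\
\|b\|_I\lesssim\beta,\quad \|\xi\|_I\lesssim\zeta,\quad \|g^I\|_\infty\lesssim\zeta\sqrt{\log N/m},\quad \big|\|n\|_I^2-\E\xi^2\big|\lesssim t_*^2 .\label{eq:misc}
\end{gather}
Moreover, for every admissible $\theta$,
\begin{equation}\label{eq:select}
\sum_f\|Ah_f(\hat\theta)\|_{V_f}^2\lesssim t^2+\sum_f\|Ah_f(\theta)\|_{V_f}^2 .
\end{equation}
\end{lem}

\begin{IEEEproof}
Apply the cited theorem to $\mathcal T=\{\|z\|_2\le1,\ \|z\|_1\le\sqrt k\}$, with $\delta$ small in terms of $\chi$. By homogeneity, with probability at least $1-C\exp(-\log^3N)$,
\[
\big|\|Az\|_I^2-\|f_z\|_{L^2}^2\big|\le(2\chi)^{-1}\max\{\|z\|_2^2,\|z\|_1^2/k\}
\]
for all $z$ and $I$. This gives \eqref{eq:rip} and \eqref{eq:equiv}. On the event $\|b\|_{[m]}\le\beta$ we have $\|b\|_I\le\sqrt F\beta$.

Conditionally on the points $\tau_i$, condition (N1) gives, for each fixed $u\in\R^m$ and $r>0$,
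\begin{equation}\label{eq:sg}
\PP\big(|\ip\xi u_I|>r\zeta\|u\|_I/\sqrt{|I|}\big)\le2e^{-r^2/2}.
\end{equation}
Apply this to the columns of $A$ and to $b$, and apply Bernstein's inequality to $\sum_{i\in I}\xi_i^2$. This proves \eqref{eq:misc}.

Next, use \eqref{eq:sg} on a $\frac12$-net of the $s$-sparse unit vectors of cardinality at most $(5eN/s)^s$. It shows that the $s$ largest entries of $g^I$ have Euclidean norm $\lesssim t$. Separating these entries from the others, we get $|\ip{g^I}z|\lesssim t(\|z\|_2+\|z\|_1/\sqrt s)$. Together with \eqref{eq:rip} and the bound on $b$, this proves \eqref{eq:noise}.

Finally, $h_f(\theta)$ is independent of the data in $V_f$. Since $|\Theta|\le N$ and $\log N\le s\log(eN/s)$, inequality \eqref{eq:sg} gives $|\ip n{Ah_f(\theta)}_{V_f}|\lesssim t\|Ah_f(\theta)\|_{V_f}$ for all $\theta$ and $f$. Let $E(\theta)=\sum_f\|Ah_f(\theta)\|_{V_f}^2$. Up to a term independent of $\theta$, the score \eqref{eq:score} equals $E(\theta)+O(t\sqrt{E(\theta)})$. This proves \eqref{eq:select}.
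\end{IEEEproof}

From now on we work on the event of Lemma~\ref{lem:basic}. As $s\le ck$, inequality \eqref{eq:rip} gives $\|h_S\|_1\le C\sqrt s\|Ah\|_I+\frac14\|h\|_1$. Hence, for every $h$,
\begin{equation}\label{eq:nsp}
\|x\|_1-\|x+h\|_1\le2\|h_S\|_1-\|h\|_1\le C\sqrt s\|Ah\|_I-\tfrac12\|h\|_1 .
\end{equation}
It also shows that every $h$ with $\|h\|_1\lesssim\sqrt s\|Ah\|_I$ is effectively sparse. Set
\[
\lambda_0=4C_1t/\sqrt s .
\]
The next lemma follows the usual analysis of the Lasso \cite{BRT,BLT}.

\begin{lem}[Lasso inequalities]\label{lem:lasso}
Let $z$ solve $P_I(\lambda)$ with $I\in\mathcal I$ and $\lambda\ge0$, and let $h=z-x$. Then
\begin{align}
\|Ah\|_I^2+\tfrac\lambda2\|h\|_1&\le\ip n{Ah}_I+C\lambda\sqrt s\|Ah\|_I,\label{eq:lasso}\\
r_I(\lambda)^2+\tfrac12\|Ah\|_I^2&\le\|n\|_I^2+C\lambda^2s .\label{eq:resid}
\end{align}
If $\lambda\ge\lambda_0$, then $\|Ah\|_I\lesssim\lambda\sqrt s$ and $\|h\|_1\lesssim\sqrt s\|Ah\|_I$, so $h$ is effectively sparse. If $\lambda_0\le\lambda\le2\lambda_0$, then $z$ has $O(s)$ nonzero entries.
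\end{lem}

\begin{IEEEproof}
Take $d=h$ in \eqref{eq:kkt}, and use $\ip wh\ge\|z\|_1-\|x\|_1$ and \eqref{eq:nsp}. This gives \eqref{eq:lasso}. Inserting it in $r_I(\lambda)^2=\|n\|_I^2-2\ip n{Ah}_I+\|Ah\|_I^2$ gives \eqref{eq:resid}.

For $\lambda\ge\lambda_0$, inequalities \eqref{eq:noise} and \eqref{eq:lasso} give $\|Ah\|_I^2+\frac\lambda4\|h\|_1\lesssim\lambda\sqrt s\|Ah\|_I$, and both bounds follow. If also $\lambda\le2\lambda_0$, let $d$ be the sign vector of $z$ restricted to $j\le k$ points of its support. Then \eqref{eq:kkt}, \eqref{eq:equiv} and \eqref{eq:noise} give $\lambda j\le\lambda j/4+Ct\sqrt j$. Thus $j\lesssim s$, and the last claim follows from $s\le ck$.
\end{IEEEproof}

\section{Robustness analysis}

The analysis has three steps. We first control the fitted values of the refit by those of the training solutions. We then show that accurate fitted values force a small support. Finally, we show that validation detects the training solutions whose fitted values are inaccurate.

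\subsection{Refitting}

The following proposition is deterministic and holds for any matrix. Its first inequality contains no noise term and is useful for small multipliers, where the usual analysis of the Lasso does not apply. We write $\operatorname{av}$ for the average over $f\in[F]$.

\begin{prop}[Error of the refitted solution]\label{prop:refit}
Let $z$ solve $P_{[m]}(\lambda)$ and let $z_f$ solve $P_{T_f}(\lambda)$, with the same $\lambda>0$. Put $u=z-x$ and $h_f=z_f-x$. Then
\begin{align}
\|Au\|_{[m]}^2&\le\operatorname{av}\big(\|Ah_f\|_{T_f}^2+4\lambda\|(h_f)_S\|_1\big),\label{eq:refit1}\\
\|Au\|_{[m]}^2&\le2\operatorname{av}\big(\|Ah_f\|_{[m]}^2+\ip n{Ah_f}_{T_f}-\ip n{Ah_f}_{[m]}\big).\label{eq:refit2}
\end{align}
\end{prop}

\begin{IEEEproof}
Each index lies in $F-1$ training sets, so $\operatorname{av}\ip\cdot\cdot_{T_f}=\ip\cdot\cdot_{[m]}$. Let $w$ and $w_f$ be the subgradients in \eqref{eq:kkt}, and let $\bar w=\operatorname{av}w_f$. Take $d=u$ in all $F+1$ optimality conditions. Average the conditions on the training sets and subtract the one on $[m]$. The noise cancels, leaving
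\[
\|Au\|_{[m]}^2=\operatorname{av}\ip{Ah_f}{Au}_{T_f}+\lambda\ip{\bar w-w}{z-x}.
\]
Since $\ip wz=\|z\|_1$ and all subgradients have entries in $[-1,1]$,
\[
\ip{\bar w-w}{z-x}\le\|x\|_1-\ip{\bar w}x=\operatorname{av}\sum_{l\in S}\big(|x_l|-(w_f)_lx_l\big).
\]
A term of the last sum vanishes if $(z_f)_l$ has the same sign as $x_l$. Otherwise it is at most $2|x_l|\le2|(h_f)_l|$. Finally,
\[
\operatorname{av}\ip{Ah_f}{Au}_{T_f}\le\tfrac12\operatorname{av}\|Ah_f\|_{T_f}^2+\tfrac12\|Au\|_{[m]}^2 ,
\]
which proves \eqref{eq:refit1}.

For \eqref{eq:refit2}, use the monotonicity of subgradients, $\ip{w-w_f}{u-h_f}\ge0$. By \eqref{eq:kkt} this reads
\[
\ip{n-Au}{A(u-h_f)}_{[m]}\ge\ip{n-Ah_f}{A(u-h_f)}_{T_f}.
\]
After averaging, the terms $\ip n{Au}$ cancel, and we obtain
\[
\|Au\|_{[m]}^2\le\operatorname{av}\big(\ip n{Ah_f}_{T_f}-\ip n{Ah_f}_{[m]}+\ip{Au}{Ah_f}_{[m]}+\ip{Au}{Ah_f}_{T_f}-\|Ah_f\|_{T_f}^2\big).
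\]
Bound each of the two cross terms by $\frac14\|Au\|^2+\|Ah_f\|^2$ in the corresponding norm.
\end{IEEEproof}

\subsection{Accurate solutions are sparse}

Proposition~\ref{prop:refit} bounds $Au$, whereas we need $u$. The two are comparable when $u$ is $k$-sparse. A solution with accurate fitted values can only have a large support if many entries of $g^I$ are nearly tied, and we now show that this is unlikely. The argument adapts Gaussian integration by parts for a smooth maximum (see, e.g., \cite{CCK}) to higher order statistics of a sum of independent vectors. In \cite{CLC}, sparsity is also derived from accuracy, by means of the Gaussian structure of the noise.

\begin{lem}[Gaps between order statistics]\label{lem:gap}
Assume (N2) and let $I\in\mathcal I$. Let $g_1^*\ge\dots\ge g_N^*$ be the moduli of the entries of $g^I$. If $4\chi^3\le j\le N/44$ and $\delta\ge C\zeta K\sqrt{\log N}/m$, then
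\[
\PP(g_j^*-g_{44j}^*\le2\delta)\lesssim\frac{\delta K\sqrt{m\log N}}\zeta+\frac1N .
\]
\end{lem}

\begin{IEEEproof}
Let $M=|I|\asymp m$, $X_i=M^{-1}\xi_i(a_i,-a_i)\in\R^{2N}$ and $G=\sum_{i\in I}X_i$. The $N$ largest entries of $G$ are $g_1^*,\dots,g_N^*$. For $u\in\R^{2N}$, define
\[
p_l(u)=\psi\Big(\frac{u_l-\mu(u)}\delta\Big),\qquad\psi(r)=\frac1{1+e^{-r}},
\]
where $\mu(u)$ is determined by $\sum_lp_l(u)=2j$. Put $\omega_l=p_l(1-p_l)$. The Jacobian of $p$ is
\[
H(u)=\frac1\delta\Big(\operatorname{diag}(\omega)-\frac{\omega\omega^\top}{\sum_l\omega_l}\Big),
\qquad\text{so that}\qquad
X^\top H(u)X=\frac1\delta\min_{r\in\R}\sum_l\omega_l(X_l-r)^2\ge0 .
\]
The function $\mu$ is monotone and commutes with adding constants, so it is $1$-Lipschitz in the maximum norm. Also $|(\log\psi')'|\le1$. Therefore, moving $u$ by at most $\delta$ in that norm changes each $\omega_l$ by a factor at most $e^2$. Integrating along a segment gives, for all $u$ and $X$,
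\begin{equation}\label{eq:mono}
\ip{p(u+X)-p(u)}X\ge e^{-2}X^\top H(u)X\cdot\mathbf 1\{\|X\|_\infty\le\delta\}.
\end{equation}

By (N1) and (N2), there is a constant $C'$ with $\E[\xi^2\mathbf 1\{|\xi|\le C'\zeta\}\mid\tau]\ge\zeta^2/(2\chi)$. The matrix $\Gamma=\E[X_iX_i^\top\mathbf 1\{|\xi_i|\le C'\zeta\}]$ thus satisfies
\[
\Gamma_{ll}\ge\frac{\zeta^2}{2\chi^2M^2},\qquad\|\Gamma\|\le\frac{2\chi\zeta^2}{M^2}.
\]
Our assumption on $\delta$ ensures that $\|X_i\|_\infty\le\delta$ when $|\xi_i|\le C'\zeta$.

Call $u$ \emph{crowded} if its $j$th and $(44j)$th largest entries differ by at most $3\delta$. In that case the $j$th largest weight $p_l$ is at most $\frac12$. Otherwise $44j$ weights would exceed $\psi(-3)>1/22$, contradicting $\sum_lp_l=2j$. The weights of rank at least $j$ have total mass at least $j$, so $\sum_l\omega_l\ge j/2$. Since $\omega_l\le\frac14$, every crowded $u$ satisfies
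\[
\operatorname{tr}(H(u)\Gamma)\ge\frac{\zeta^2}{\delta M^2}\Big(\frac j{4\chi^2}-\frac\chi2\Big)\ge\frac{j\zeta^2}{8\chi^2\delta M^2}.
\]
For all other $u$ the trace is nonnegative.

The vector $X_i$ is centered and independent of $G-X_i$. Fix $i_0\in I$. Then \eqref{eq:mono} gives
\[
\E\ip{p(G)}G=\sum_{i\in I}\E\ip{p(G)-p(G-X_i)}{X_i}\gtrsim\frac{j\zeta^2}{\delta M}\,\PP(G-X_{i_0}\text{ is crowded}).
\]
The left-hand side is at most $2j\,\E\|G\|_\infty\lesssim j\zeta K\sqrt{\log N/M}$, by (N1). So $G-X_{i_0}$ is crowded with probability $\lesssim\delta K\sqrt{m\log N}/\zeta$. If $g_j^*-g_{44j}^*\le2\delta$, then either $G-X_{i_0}$ is crowded or $\|X_{i_0}\|_\infty>\delta/2$. The latter has probability at most $2/N$.
\end{IEEEproof}

\begin{cor}[Sparsity from accuracy]\label{cor:sparse}
Assume (N2). Fix $I\in\mathcal I$, a number $\rho\ge t$ and an integer $j$ with $4\chi^3\le j\le k/50$. Outside a further event of probability
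\[
\lesssim K\sqrt{\log N}\;\frac\rho\zeta\sqrt{\frac mj}+\frac1N ,
\]
the following holds for all $\lambda\ge0$. If $z$ solves $P_I(\lambda)$ and $\|A(z-x)\|_I\le\rho$, then $\lambda>0$ and $z$ has fewer than $45j$ nonzero entries.
\end{cor}

\begin{IEEEproof}
By \eqref{eq:kkt}, $\lambda w=g^I+d$, where $d_l$ is the inner product $\ip\cdot\cdot_I$ of $b-A(z-x)$ with the $l$th column of $A$. By \eqref{eq:equiv} and duality, any $j$ entries of $d$ have Euclidean norm at most $C_2\rho$. Put $\delta=C_2\rho/\sqrt j$. Then fewer than $j$ indices have $|d_l|>\delta$.

Since $\delta\ge C_2\zeta/\sqrt{mk}$, Lemma~\ref{lem:gap} applies if $C_2$ is large enough. We may therefore assume $g_j^*-g_{44j}^*>2\delta$. One of the $j$ largest entries of $g^I$ in modulus has $|d_l|\le\delta$, so $g_j^*\le\lambda+\delta$. Hence $g_{44j}^*<\lambda-\delta$, and in particular $\lambda>0$. On the support of $z$ we have $|g^I_l+d_l|=\lambda$. So each index of the support has either $|d_l|>\delta$ or $|g_l^I|>g_{44j}^*$.
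\end{IEEEproof}

For $j=\lfloor k/50\rfloor$, the failure probability is $\lesssim L^2\rho/\zeta$ and the vector $z-x$ is $k$-sparse.

\subsection{Validation detects overfitting}

In a BOS, a function $f_h$ with about $m$ nonzero coefficients can be concentrated on a set of measure about $1/m$, which the validation points may miss. A small validation error therefore does not immediately imply that $h$ is small. We show that there are too few such functions to fit the noise. The proof iterates Maurey's empirical method, which is used in a related way for restricted isometries in \cite{HR}.

\begin{prop}[Validated solutions are sparse]\label{prop:valid}
Assume (N2), and fix $v\ge t$ with $L^6v\le c\zeta$. Outside a further event of probability $\lesssim L^3\sqrt{v/\zeta}$, the following holds for every admissible $\theta$ and every $f$. If $\|Ah_f(\theta)\|_{V_f}\le v$, then $h_f(\theta)$ is effectively sparse.
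\end{prop}

\begin{IEEEproof}
Since $v\ge\zeta\sqrt{s/m}$, the hypothesis implies $m\ge c^{-2}sL^{12}$, and in particular $s\le ck$. Write $h=h_f(\theta)$ and $T=T_f$, and let $\lambda\ge\lambda_{\min}$ be a multiplier for $z_f(\theta)$. If $\lambda\ge\lambda_0$, Lemma~\ref{lem:lasso} applies. Otherwise \eqref{eq:lasso} gives
\begin{equation}\label{eq:small}
\|Ah\|_T^2+\tfrac\lambda2\|h\|_1\le\ip\xi{Ah}_T+Ct\|Ah\|_T .
\end{equation}
Since $\|\xi\|_T\lesssim\zeta$, it follows that $\|h\|_1\le R:=C\zeta^2/\lambda_{\min}$.

\emph{Step 1: what validation certifies.} Let $q=4F\log N/m$ and
\[
\mathcal H=\big\{h:\ h\text{ is $2m$-sparse},\ \|h\|_1\le R,\ \E\min\{f_h(\tau)^2,v^2/q\}\le4v^2\big\}.
\]
Condition on the training data. If the expectation in this definition exceeds $4v^2$, Chernoff's inequality gives
\[
\PP(\|Ah\|_{V_f}\le v)\le\exp(-|V_f|q/2)=N^{-2}.
\]
After a union bound over $\theta$ and $f$, we may assume $h\in\mathcal H$. For $h\in\mathcal H$, the set $Q_h=\{f_h^2>v^2/q\}$ has measure at most $4q$, and $f_h$ has $L^2$-norm at most $2v$ outside $Q_h$.

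\emph{Step 2: the class $\mathcal H$ has a small net.} Let $\mathcal A\subseteq\mathcal H$ have Euclidean diameter at most $r$, and fix $h_0\in\mathcal A$. For $h\in\mathcal A$ we have $\|h-h_0\|_1\le D:=2\sqrt m\,r$. Thus $f_{h-h_0}$ is the mean of a random element of $\{0,\pm D\phi_1,\dots,\pm D\phi_N\}$. Put $p=\log N$. By Hoeffding's inequality, applied at each point and then integrated, some average of $J$ elements of this set is within $CKD\sqrt{p/J}$ of $f_{h-h_0}$ in $L^p(\nu)$.

Partition $\mathcal A$ according to this average. There are at most $(2N+1)^J$ parts. If $h$ and $h'$ lie in the same part, H\"older's inequality on $Q_h\cup Q_{h'}$ gives
\[
\|h-h'\|_2\lesssim\|f_h-f_{h'}\|_{L^2}\lesssim v+q^{1/2-1/p}KD\sqrt{p/J}\lesssim v+\frac{K\log N}{\sqrt J}\,r ,
\]
where we used $q^{-1/p}\le e$. With $J=\lceil CK^2\log^2N\rceil$, every part has diameter at most $r/2$, provided that $r\ge Cv$.

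Starting from $r=2R$, we reach diameter $O(v)$ after $O(\log(N\zeta/\lambda_{\min}))$ halvings. Hence $\mathcal H$ contains a deterministic $O(v)$-net of cardinality $\exp(O(L^4))$.

\emph{Step 3: the noise is not fitted.} By \eqref{eq:sg}, with probability at least $1-C/N$, every element $h'$ of the net satisfies
\[
|\ip\xi{Ah'}_T|\lesssim\zeta L^2m^{-1/2}\|Ah'\|_T
\]
for each training set $T$. Choose $h'$ with $\|h-h'\|_2\lesssim v$. The difference is $4m$-sparse, so \eqref{eq:rip} gives $\|A(h-h')\|_T\lesssim L^{3/2}v$. Therefore
\[
\ip\xi{Ah}_T\lesssim\zeta L^2m^{-1/2}\|Ah\|_T+\zeta L^{3/2}v .
\]
Now \eqref{eq:small} yields
\[
\|Ah\|_T^2\lesssim\zeta^2L^4/m+\zeta L^{3/2}v+t^2\lesssim\zeta L^{3/2}v .
\]
Apply Corollary~\ref{cor:sparse} with $j=\lfloor k/50\rfloor$ and $\rho=C(\zeta L^{3/2}v)^{1/2}$. It shows that $h$ is $k$-sparse, outside an event of probability $\lesssim L^{11/4}\sqrt{v/\zeta}$. The terms $C/N$ above are of smaller order.
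\end{IEEEproof}

\subsection{Recovery error estimates}

We can now prove the main result. Its condition on the candidates holds for any dyadic grid whose range includes $[\lambda_0,2\lambda_0]$.

\begin{thm}[C'ross-validation attains the minimax rate]\label{thm:main}
Consider a bounded Riesz system and noise satisfying (N1) and (N2). Suppose that the set of multipliers $\Theta$ meets $[\lambda_0,2\lambda_0]$. Then the cross-validated solution satisfies
\begin{equation}\label{eq:main}
\|\hat x-x\|_2\lesssim\zeta\sqrt{\frac{s\log(eN/s)}m}+\beta
\end{equation}
with probability at least $1-\pi_\beta-CL^3\sqrt{t/\zeta}$. The constants depend only on $\chi$ and $F$.
\end{thm}

\begin{IEEEproof}
We may assume $L^6t\le c\zeta$, since otherwise the statement is void. By Lemma~\ref{lem:lasso} and \eqref{eq:equiv}, a candidate in $[\lambda_0,2\lambda_0]$ has $\|Ah_f\|_{V_f}\lesssim t$ for all $f$. By \eqref{eq:select}, the same holds for the selected multiplier $\hat\lambda$. Write $h_f=h_f(\hat\lambda)$. Proposition~\ref{prop:valid}, with $v=Ct$, shows that these vectors are effectively sparse. Hence
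\begin{equation}\label{eq:folds}
\|h_f\|_2+\|Ah_f\|_I\lesssim t\qquad\text{for all }f\text{ and all }I\in\mathcal I .
\end{equation}

Let $u=\hat x-x$. If $\hat\lambda\le\lambda_0$, then \eqref{eq:refit1} gives $\|Au\|_{[m]}^2\lesssim t^2+\lambda_0\sqrt s\,t\lesssim t^2$. If $\hat\lambda>\lambda_0$, then Lemma~\ref{lem:lasso} gives $\|h_f\|_1\lesssim\sqrt s\,t$. By \eqref{eq:noise}, every term on the right of \eqref{eq:refit2} is then $O(t^2)$. In both cases,
\begin{equation}\label{eq:fit}
\|Au\|_{[m]}\lesssim t .
\end{equation}
Apply Corollary~\ref{cor:sparse} with $I=[m]$, $j=\lfloor k/50\rfloor$ and $\rho=Ct$. It shows that $u$ is $k$-sparse, and \eqref{eq:equiv} completes the proof.
\end{IEEEproof}

When the threshold is cross-validated, the training problems have different multipliers, so Proposition~\ref{prop:refit} does not apply. We compare residuals instead. The condition on the candidates below holds for a geometric grid with ratio $1+m^{-1/2}$ that covers the relevant range.

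\begin{thm}[Cross-validated QCBP]\label{thm:qcbp}
Assume (N1) and (N2). There is a constant $C_3$ such that the following holds. Suppose that the set of thresholds $\Theta$ contains an $\eta$ with $C_3t_*^2\le\eta^2-\E\xi^2\le2C_3t_*^2$, and let $\varepsilon\in(0,1)$. Then, with probability at least $1-\pi_\beta-C\varepsilon-CL^3\sqrt{t_*/\zeta}$, the refitted problem is feasible and
\[
\|\hat x-x\|_2\lesssim\sqrt{\frac{K\log N}\varepsilon}\;\bigg(\zeta\sqrt{\frac{s\log(eN/s)}m}+\zeta\Big(\frac{\log N}m\Big)^{1/4}+\beta\bigg).
\]
\end{thm}

\begin{IEEEproof}
We may assume $L^6t_*\le c\zeta$. After increasing $\varepsilon$, we may also assume $\varepsilon\ge L^3\sqrt{t_*/\zeta}$. Put $\Delta=t_*^2K\log N/\varepsilon$ and $\rho=\sqrt{\zeta t_*}$. Then $\Delta/\rho^2\le\sqrt{t_*/\zeta}$ is as small as we wish.

\emph{The training solutions.} If $C_3$ is large, \eqref{eq:misc} and \eqref{eq:resid} show that the given $\eta$ is admissible and that $x$ is feasible for each $Q_{T_f}(\eta)$. By \eqref{eq:nsp}, the error $h=h_f(\eta)$ has $\|h\|_1\lesssim\sqrt s\|Ah\|_{T_f}$, so it is effectively sparse. By \eqref{eq:noise},
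\[
\|Ah\|_{T_f}^2\le\eta^2-\|n\|_{T_f}^2+2\ip n{Ah}_{T_f}\lesssim t_*^2+t\|Ah\|_{T_f}.
\]
Thus $\|Ah\|_{V_f}\lesssim t_*$. As in the previous proof, \eqref{eq:select} and Proposition~\ref{prop:valid} now give \eqref{eq:folds} for $h_f=h_f(\hat\eta)$, with $t_*$ in place of $t$.

Apply Corollary~\ref{cor:sparse} on each $T_f$ with radius $Ct_*$ and
\[
j=\big\lceil CmK^2\log N\;t_*^2/(\varepsilon\zeta)^2\big\rceil .
\]
Our assumptions ensure $s\le j\le k/50$, and the failure probability is $O(\varepsilon)$. We obtain $\|h_f\|_1\lesssim\sqrt j\,t_*$. By \eqref{eq:misc},
\[
|\ip n{Ah_f}_{T_f}|\lesssim\zeta\sqrt{j\log N/m}\;t_*+\beta t_*\lesssim\Delta .
\]

\emph{The selected threshold.} If all the $z_f(\hat\eta)$ vanish, then $\|y\|_{[m]}\le\hat\eta$. Hence $\hat x=0$ and $\|\hat x-x\|_2=\|h_1\|_2\lesssim t_*$. Otherwise $\hat\eta=\|n-Ah_f\|_{T_f}$ for some $f$. Expanding the square and using \eqref{eq:misc}, we find
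\begin{equation}\label{eq:eta}
\big|\hat\eta^2-\|n\|_{[m]}^2\big|\lesssim\Delta .
\end{equation}

\emph{The refit.} Apply Corollary~\ref{cor:sparse} on $[m]$ with radius $\rho$ and $j=\lfloor k/50\rfloor$. A least squares solution $z$ has multiplier zero, so it must satisfy $\|A(z-x)\|_{[m]}>\rho$. By Pythagoras' theorem and \eqref{eq:eta},
\[
r_{[m]}(0)^2<\|n\|_{[m]}^2-\rho^2\le\hat\eta^2 .
\]
So the refitted problem is feasible, and $\hat x$ solves $P_{[m]}(\lambda)$ for some $\lambda>0$. If $\hat x=0$, we take $\lambda\ge\lambda_0$. Let $u=\hat x-x$.

If $\lambda<\lambda_0$, the residual equals $\hat\eta$, and \eqref{eq:resid} and \eqref{eq:eta} give $\|Au\|_{[m]}^2\lesssim\Delta$. If $\lambda\ge\lambda_0$, then Lemma~\ref{lem:lasso} and \eqref{eq:noise} give
\[
\|Au\|_{[m]}^2\le\hat\eta^2-\|n\|_{[m]}^2+2\ip n{Au}_{[m]}\lesssim\Delta+t\|Au\|_{[m]},
\]
with the same conclusion. In particular, $\|Au\|_{[m]}\le\rho$. Hence $u$ is $k$-sparse, and $\|u\|_2\lesssim\sqrt\Delta$.
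\end{IEEEproof}

Both theorems are informative when the random noise dominates the model error. This restriction disappears if the sparsity provided by Corollary~\ref{cor:sparse} is imposed directly. The cap below uses no information on $x$ or $n$.

\begin{thm}[Arbitrary errors]\label{thm:cap}
Assume only (N1), with $\zeta\ge0$, and let $s\le ck$. Declare a multiplier admissible if its $F$ training solutions and its refitted solution all have at most $k/2$ nonzero entries. If $\Theta$ meets $[\lambda_0,2\lambda_0]$, then \eqref{eq:main} holds with probability at least $1-\pi_\beta-C/N$.

For $\zeta=0$, a single event of probability at least $1-C\exp(-\log^3N)$ gives this conclusion for all $s$-sparse $x$ and all $n\in\R^m$ with $\|n\|_{[m]}\le\beta$.
\end{thm}

\begin{IEEEproof}
By Lemma~\ref{lem:lasso}, a multiplier in $[\lambda_0,2\lambda_0]$ is admissible and has validation errors $O(t)$. At the selected multiplier, the vectors $h_f$ and $u$ are $k$-sparse by construction. Hence \eqref{eq:select} gives \eqref{eq:folds}, Proposition~\ref{prop:refit} gives \eqref{eq:fit} as before, and \eqref{eq:equiv} gives \eqref{eq:main}. If $\zeta=0$, all the assertions of Lemma~\ref{lem:basic} follow deterministically from \eqref{eq:rip}, \eqref{eq:equiv} and the Cauchy--Schwarz inequality.
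\end{IEEEproof}

Three limitations should be noted. First, the failure probability in Theorem~\ref{thm:main} decays only like $(s/m)^{1/4}$, up to logarithmic factors that we have not optimized. Second, we do not claim that Theorem~\ref{thm:qcbp} is sharp, although QCBP is known to be more sensitive to its parameter than the Lasso \cite{BPY}. Third, we do not determine what uncapped cross-validation does when the model error dominates. We also note that our assumptions do not contain those of \cite{CLC}, which allow heavier tails.

\subsection{Applications}

\subsubsection{Fourier and Chebyshev systems}
The real trigonometric system and the Chebyshev polynomials are BOSs with $K=\sqrt2$. If $\zeta/\lambda_{\min}$ is at most a fixed power of $N$, then $L=O(\log N)$. For $b=0$, Theorem~\ref{thm:main} gives the minimax rate with probability tending to one whenever $m/(s\log^{13}N)\to\infty$. There is no restriction $s\lesssim\sqrt N$, even though nearly coincident sampling points can make $A$ badly conditioned beyond that range.

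Now let $x\in\R^N$ and $n\in\R^m$ be arbitrary, and let $\sigma_s(x)_1$ be the error of best $s$-term approximation in $\ell^1$. Keep the $2s$ largest entries of $x$ and move the others into the model error. The discarded part has Euclidean norm at most $\sigma_s(x)_1/\sqrt s$. For $s\le cm/\log^3N$, inequality \eqref{eq:rip} and Theorem~\ref{thm:cap} give
\[
\|\hat x-x\|_2\lesssim\frac{\sigma_s(x)_1}{\sqrt s}+\|n\|_{[m]},
\]
provided that the grid reaches the corresponding $\lambda_0$. This is the classical estimate for QCBP with a known noise level, without the logarithmic factor of \cite{BAA}.

\subsubsection{High-dimensional polynomial approximation}
Consider tensorized Chebyshev polynomials indexed by the hyperbolic cross $\{\alpha:\prod_i(1+\alpha_i)\le r\}$. Each index has at most $\log_2r$ nonzero components, so $K\le\sqrt r$ in every dimension. Suppose that a function $U\in L^2(\nu)$ is sampled with Gaussian noise of variance $\zeta^2$, as in the experiment of \cite{BAA}. Let $f_x$ be its best $s$-term approximation from this system, and let $b=U-f_x$. Markov's inequality gives $\pi_\beta\le\varepsilon$ for $\beta=\varepsilon^{-1/2}\|b\|_{L^2}$. Under their respective hypotheses, Theorems~\ref{thm:main} and~\ref{thm:cap} yield
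\[
\|U-f_{\hat x}\|_{L^2}\lesssim\varepsilon^{-1/2}\|U-f_x\|_{L^2}+\zeta\sqrt{\frac{s\log(eN/s)}m}.
\]
The constant depends neither on the dimension nor on $K$.

\subsubsection{Gaussian designs}
Let the rows $a_i$ be centered Gaussian vectors whose covariance has eigenvalues in $[2/\chi,\chi]$. Replace $a_i$ by $a_i\mathbf 1\{\|a_i\|_\infty\le K\}$, with $K=C\sqrt{\log N}$. With probability at least $1-1/N$, the sample is unchanged. By the Cauchy--Schwarz inequality, the covariance decreases by at most $1/\chi$ in operator norm. We thus obtain a bounded Riesz system. Since the constant in \eqref{eq:main} does not depend on $K$, the cross-validated Lasso attains the minimax rate for these designs as well.

\begin{thebibliography}{99}

\bibitem{ABB} B. Adcock, A. Bao, and S. Brugiapaglia, ``Correcting for unknown errors in sparse high-dimensional function approximation,'' \emph{Numer. Math.}, vol. 142, 2019.

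\bibitem{BLT} P. C. Bellec, G. Lecu\'e, and A. B. Tsybakov, ``Slope meets Lasso: improved oracle bounds and optimality,'' \emph{Ann. Statist.}, vol. 46, 2018.

\bibitem{BCW} A. Belloni, V. Chernozhukov, and L. Wang, ``Square-root lasso: pivotal recovery of sparse signals via conic programming,'' \emph{Biometrika}, vol. 98, 2011.

\bibitem{BPY} A. Berk, Y. Plan, and \"O. Yilmaz, ``On the best choice of LASSO program given data parameters,'' \emph{IEEE Trans. Inf. Theory}, vol. 68, 2022.

\bibitem{BRT} P. J. Bickel, Y. Ritov, and A. B. Tsybakov, ``Simultaneous analysis of Lasso and Dantzig selector,'' \emph{Ann. Statist.}, vol. 37, 2009.

\bibitem{BDB} P. Boufounos, M. F. Duarte, and R. G. Baraniuk, ``Sparse signal reconstruction from noisy compressive measurements using cross validation,'' in \emph{Proc. IEEE Workshop on Statistical Signal Processing}, 2007.

\bibitem{BA} S. Brugiapaglia and B. Adcock, ``Robustness to unknown error in sparse regularization,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018.

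\bibitem{BAA} S. Brugiapaglia, B. Adcock, and R. K. Archibald, ``Recovery guarantees for compressed sensing with unknown errors,'' arXiv:1702.04424, 2017.

\bibitem{BDJR} S. Brugiapaglia, S. Dirksen, H. C. Jung, and H. Rauhut, ``Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs,'' \emph{Appl. Comput. Harmon. Anal.}, vol. 53, 2021.

\bibitem{CJ} S. Chatterjee and J. Jafarov, ``Prediction error of cross-validated Lasso,'' arXiv:1502.06291, 2015.

\bibitem{CCK} V. Chernozhukov, D. Chetverikov, and K. Kato, ``Comparison and anti-concentration bounds for maxima of Gaussian random vectors,'' \emph{Probab. Theory Related Fields}, vol. 162, 2015.

\bibitem{CLC} D. Chetverikov, Z. Liao, and V. Chernozhukov, ``On cross-validated Lasso in high dimensions,'' \emph{Ann. Statist.}, vol. 49, 2021.

\bibitem{DO} A. Doostan and H. Owhadi, ``A non-adapted sparse approximation of PDEs with stochastic inputs,'' \emph{J. Comput. Phys.}, vol. 230, 2011.

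\bibitem{HR} I. Haviv and O. Regev, ``The restricted isometry property of subsampled Fourier matrices,'' in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math., vol. 2169. Springer, 2017.

\bibitem{HM} D. Homrighausen and D. J. McDonald, ``Risk consistency of cross-validation with lasso-type procedures,'' \emph{Statist. Sinica}, vol. 27, 2017.

\bibitem{LM} G. Lecu\'e and C. Mitchell, ``Oracle inequalities for cross-validation type procedures,'' \emph{Electron. J. Stat.}, vol. 6, 2012.

\bibitem{MM} L. Miolane and A. Montanari, ``The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning,'' \emph{Ann. Statist.}, vol. 49, 2021.

\bibitem{PJ} H. B. Petersen and P. Jung, ``Robust instance-optimal recovery of sparse signals at unknown noise levels,'' \emph{Inf. Inference}, vol. 11, 2022.

\bibitem{RWY} G. Raskutti, M. J. Wainwright, and B. Yu, ``Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.

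\bibitem{Ward} R. Ward, ``Compressed sensing with cross validation,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.

\bibitem{Sharp} ``A sharp boundary for cross-validated lasso penalties,'' preprint, arXiv:2612.48699.

\end{thebibliography}
\end{document}
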